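\documentclass[a4paper,10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\dem}{{\rm dem}}
\newcommand{\maxflow}{{\rm maxflow}}
\newcommand{\Inf}{{\rm Inf}}
\newcommand{\TC}{{\rm TC}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Random Network Coding Is Approximation Resistant\\ at Bounded Block Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a network with $k$ sources, random linear network coding achieves at least a $1/k$ fraction of the optimal sum rate. We prove that, for every fixed $k\ge 2$ and every fixed bound on the block length, guaranteeing any larger constant fraction is NP-hard. More precisely, it is NP-hard to tell whether a scalar linear code beats random coding by a factor $k-\varepsilon$, or no code within the bound beats it at all. The second case covers linear codes over all finite fields at once, and nonlinear codes over alphabets of bounded size. For unbounded block length we prove a reduction: any algorithm that approximates the sum capacity of $k$-source networks within a constant factor below $k$ can be used to compute the broadcast rate of every index coding problem to arbitrary precision.
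\end{abstract}

\section{Introduction}

A single source can multicast at the rate of the minimum cut \cite{ACLY00}. Linear codes suffice for this \cite{LYC03}, and over a large field the coefficients can be chosen at random \cite{HMKK06}. For $k$ sources and arbitrary demands, Li \cite{Li12} gave a maximum flow criterion for the success of random linear network coding, and asked whether some computationally feasible method performs better. The baseline is modest. By serving one source at a time, random coding comes within a factor $k$ of the optimum.

Several hardness results are known for general demands. Scalar linear solvability is NP-hard \cite{LL04}. Langberg and Sprintson \cite{LS11} derived hardness of approximation within any constant from a hardness assumption on graph coloring. Chawin and Haviv \cite{CH23} proved NP-hardness within any constant for scalar linear index coding over each fixed finite field. In these reductions the number of sources grows with the instance, and the factors are far below $k$. There are exact reductions to two sessions \cite{CG08,KTW14}, and exact questions about unrestricted codes are undecidable \cite{CTL23,Che26}, but these results give no constant gap.

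We show that at bounded block length the approximation threshold is exactly $k$, already for two sources (Theorem \ref{thm:main}). In our networks each sink has a constant number $L$ of incoming edges, and random coding achieves precisely the rates with $r_1+\dots+r_k\le L$. It is NP-hard to distinguish the following two situations.
\begin{itemize}
\item A scalar linear code gives every source rate $L-3\sqrt L$.
\item No linear code of bounded block length over any finite field, and no nonlinear code of bounded block length and alphabet size, has $r_1+\dots+r_k>L$.
\end{itemize}
The model of \cite{Li12} is scalar linear coding over arbitrarily large fields. So in that model, for worst-case guarantees, the answer to Li's question is negative unless P $=$ NP. We do not prove NP-hardness for unbounded block length. There we show that any factor below $k$ would make the index coding broadcast rate computable (Theorem \ref{thm:cap}).

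The proof follows H{\aa}stad's long code method for showing that a random assignment cannot be beaten \cite{Has01}. Our sinks are modeled on the graph test of Samorodnitsky and Trevisan \cite{ST00}. As in \cite{AH13,Cha16}, we show that certain tests cannot be told apart by any function with boundedly many values. Over a large field a coding vector takes unboundedly many values, so this is not enough. The additional step is to prove that the rank seen by a typical sink is determined by a bounded coloring of the edges, whatever the field.

\section{Notations}

A network is a directed acyclic graph with unit-capacity edges, sources $s_1,\dots,s_k$, and sinks $t$ with demands $\dem(t)\subseteq[k]$. Every source is demanded by some sink. In a code of \emph{block length} $d$ over an alphabet $\mathcal A$, source $s_i$ holds a message $X_i\in\mathcal A^{m_i}$, and each edge carries $d$ symbols computed from the information at its tail. Each sink must recover the messages it demands. The rates are $r_i=m_i/d$. We take the messages independent and uniform.

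Call a code \emph{$D$-bounded} if $d\le D$ and either the code is linear over a finite field of any size, or $|\mathcal A|\le D$. The $1$-bounded codes are the scalar linear codes. An algorithm approximates a maximum $C$ \emph{within a factor $c$} if it returns a number in $[C/c,C]$.

For integer rates, join a new vertex $s_i^*$ to $s_i$ by $r_i$ edges, and let $S^*=\{s_1^*,\dots,s_k^*\}$. By \cite[Theorem 3]{Li12}, random linear network coding succeeds with probability tending to $1$ as the field grows if and only if every sink $t$ satisfies
\begin{equation}\label{equ:li}
\maxflow(\{s_i^*: i\notin\dem(t)\},t)+\sum_{i\in\dem(t)}r_i=\maxflow(S^*,t).
\end{equation}
Let $c_i$ be the minimum of $\maxflow(s_i,t)$ over the sinks that demand $i$. Every code has $r_i\le c_i$, and random coding with only $s_i$ active achieves $c_i$. Thus $\max_i c_i$ approximates the best sum rate within a factor $k$.

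A \emph{label cover} instance is a bipartite graph with a label set $\Sigma'$ for the left vertices, a label set $\Sigma$ for the right vertices, and a map $\pi:\Sigma\to\Sigma'$ on each edge. An edge is satisfied if its map sends the right label to the left label. The \emph{value} is the largest fraction of edges satisfied by a labeling. For every $\delta>0$ there are fixed $\Sigma,\Sigma'$ for which it is NP-hard to distinguish value $1$ from value at most $\delta$ \cite{ALMSS98,Raz98}.

Let $\mathbb G$ be a fixed finite set, and let $\mu$ be the uniform measure on $\Omega=\mathbb G^\Sigma$. A function $F:\Omega\to\mathbb R$ has the orthogonal decomposition $F=\sum_{S\subseteq\Sigma}F_S$; see \cite[Chapter 8]{OD14}. Put
$$T_\rho F=\sum_S\rho^{|S|}F_S,\qquad \Inf_\ell(F)=\sum_{S\ni\ell}\|F_S\|_2^2.$$
For $0\le\rho\le1$, the operator $T_\rho$ preserves the range $[0,1]$.

For $0<\alpha<1$, an \emph{$\alpha$-restriction} is a random string $\omega\in(\mathbb G\cup\{*\})^\Sigma$ with independent entries, each equal to $*$ with probability $\alpha$ and otherwise uniform in $\mathbb G$. Filling the stars uniformly gives a measure $\mu_\omega$ on $\Omega$.

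We use a theorem of Ahlswede and G\'acs \cite{AG76}. Suppose $(\omega,\omega')$ consists of independent copies of a finite random pair whose support is a connected bipartite graph. Then there is $\gamma>0$, independent of the number of copies, such that for all sets $A,B$,
\begin{equation}\label{equ:ag}
\Pr\{\omega\in A,\ \omega'\in B\}\le\Pr\{\omega\in A\}^{1/2}\Pr\{\omega'\in B\}^{1/2+\gamma}.
\end{equation}

\section{Main result}

Fix $k\ge2$ and $a\ge7$. Let $L=a^2$, $\mathbb K=\mathbb F_{2^L}$ and $\mathbb G=\mathbb K^k$. Superscripts denote the $k$ components of an element of $\mathbb G$. In this section constants may depend on $k$ and $a$, but those in the lemmas never depend on $\Sigma$ or $\Sigma'$.

A \emph{cell} is a pair $p=(b,j)\in[a]^2$, with row $b$ and column $j$. For $i\in[k]$ define a distribution $\mathcal D_i$ on arrays $(f_{b,j})\in\mathbb G^{a\times a}$, with independent components, as follows.
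\begin{itemize}
\item The $L$ entries $f^i_{b,j}$ form a uniformly random basis of $\mathbb K$ over $\mathbb F_2$.
\item For $h\ne i$ we set $f^h_{b,j}=f^h_b$, where $(f^h_1,\dots,f^h_a)$ is a uniformly random $\mathbb F_2$-independent tuple in $\mathbb K$.
\end{itemize}
A single column has the same distribution under every $\mathcal D_i$.

Given a label cover instance, \emph{test $i$} is the following experiment.
\begin{enumerate}
\item Choose a left vertex $u$ with probability proportional to its degree, and $a$ independent uniform edges at $u$. Let their right ends be $v_1,\dots,v_a$ and their maps be $\pi_1,\dots,\pi_a$.
\item For each $c\in\Sigma'$, independently draw $f(c)$ from $\mathcal D_i$.
\item For each $j\in[a]$ and $\ell\in\Sigma$, independently draw uniform $g_j(\ell)\in\mathbb G$ and $\sigma_j(\ell)\in[a]$. Put
$$\omega_{b,j}(\ell)=\begin{cases}*,& b=\sigma_j(\ell),\\ g_j(\ell)+f_{b,j}(\pi_j(\ell)),&\text{otherwise}.\end{cases}$$
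\item Obtain $y_p\in\Omega$ from each $\omega_p$ by filling all stars independently and uniformly.
\end{enumerate}

We now build the network $\mathcal N$. For each cell $p$, right vertex $v$ and $y\in\Omega$, there is a node with one incoming edge from each source and a single outgoing edge $e(p,v,y)$. We call this a \emph{middle edge}; its head is a new node. An outcome of a test \emph{selects} the $L$ middle edges $e(p,v_j,y_p)$, where $p=(b,j)$. For each $i$ and each possible outcome of test $i$, add a sink that demands $X_i$ and has one incoming edge from the head of each selected edge. For fixed label sets, $\mathcal N$ can be built in polynomial time.

The first lemma turns a labeling into an interference alignment scheme. The sources use Gabidulin's linearized polynomials \cite{Gab85}.

\begin{lemma}\label{lem:yes}
If the label cover instance has value $1$, then $\mathcal N$ has a scalar linear code over $\mathbb K$ in which every source has rate $r=L-3a$.
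\end{lemma}
\begin{proof}
Let $\ell_v$ be the label of $v$ in a satisfying labeling. Regard message $h$ as the coefficient list of $X_h(z)=\sum_{t=0}^{r-1}x_{h,t}z^{2^t}$, which is an additive function on $\mathbb K$. On $e(p,v,y)$ send
$$\sum_{h=1}^k X_h\big(y(\ell_v)^h\big).$$
This is linear in the messages and needs one symbol from each source.

Consider a sink of test $i$. All the labels $\pi_j(\ell_{v_j})$ equal the label $c$ of $u$. Call $(b,j)$ \emph{clean} if $b\ne\sigma_j(\ell_{v_j})$. There are $L-a$ clean cells, and in such a cell the sink receives
$$\xi_j+\zeta_b+X_i\big(f^i_{b,j}(c)\big),$$
where $\xi_j=\sum_hX_h(g_j(\ell_{v_j})^h)$ and $\zeta_b=\sum_{h\ne i}X_h(f^h_b(c))$.

The sets $Q$ of clean cells that meet every row and column in an even number of cells form an $\mathbb F_2$-space of dimension at least $L-a-2a=r$. Adding the symbols in $Q$ cancels all $\xi_j$ and $\zeta_b$, and leaves $X_i(\sum_{p\in Q}f^i_p(c))$. The arguments are distinct for distinct $Q$, since the $f_p^i(c)$ form a basis. So the sink knows $X_i$ at $2^r$ or more points. As $\deg X_i\le2^{r-1}$, it can decode.
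\end{proof}

If the value is small, a bounded coloring cannot tell the tests apart. The proof uses smoothing and block-by-block replacement, as in \cite{Mos10,Wen13,Cha16}.

\begin{lemma}\label{lem:color}
For all $M$ and $\eta>0$ there is $\delta>0$ with the following property. Suppose the label cover instance has value at most $\delta$, and color the middle edges with $M$ colors. Given step 1, consider the distributions of the array of selected colors under tests $i$ and $i'$. Their total variation distance, averaged over step 1, is at most $\eta$.
\end{lemma}
\begin{proof}
Fix step 1 and one array of colors. For $p=(b,j)$, let $F_p(y)$ indicate that $e(p,v_j,y)$ has the prescribed color. We must compare $\E\prod_pF_p(y_p)$ under the two tests.

First we replace each $F_p$ by $T_\rho F_p$, one at a time, for some $\rho<1$. The string $\omega_p$ is a $(1/a)$-restriction. Given $\omega_p$ and all other $y_{p'}$, the string $y_p$ has distribution $\mu_{\omega_p}$. So one replacement changes the expectation by at most
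$$\big\|\E[(F_p-T_\rho F_p)(y_p)\mid\omega_p]\big\|_2\le\max_{t\ge0}\,(1-\rho^t)(1-1/a)^{t/2}\le a(1-\rho).$$

For a right vertex $v$, let $w_v(\ell)$ be the sum of $\Inf_\ell(T_\rho F)$ over all cells $p$ and all indicators $F$ of color classes of $e(p,v,\cdot)$. Then
$$\sum_\ell w_v(\ell)\le L\max_t t\rho^{2t}\le\Lambda:=\frac{L}{1-\rho}.$$
Put $W_j(c)=\sum_{\ell\in\pi_j^{-1}(c)}w_{v_j}(\ell)$.

Let \emph{block} $c$ consist of the entries $y_{b,j}(\ell)$ with $\pi_j(\ell)=c$. Different blocks are independent. We pass from test $i$ to test $i'$ by changing the distribution of one $f(c)$ at a time. Two facts hold within each block. The distribution of one column does not depend on the test. Also, because of $g_j$, the entries of one cell are uniform and independent of all other columns.

To change block $c$, write $T_\rho F_p=A_p+B_p$, where $A_p$ is the average over the coordinates in $\pi_j^{-1}(c)$ and $j$ is the column of $p$. Then $|A_p|,|B_p|\le1$ and $\|B_p\|_2^2\le W_j(c)$. Expand the product into the $2^L$ terms $\prod_{p\in Q}B_p\prod_{p\notin Q}A_p$. There are three cases.
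\begin{itemize}
\item If $Q$ lies in one column, the first fact shows that the expectation of the term does not change.
\item If some column contains exactly one cell of $Q$, condition on the other blocks and the other columns. By the second fact the expectation is zero, both before and after the change.
\item Otherwise $Q$ contains two cells $p,p'$ in a column $j$, and a cell $p''$ in a column $j'\ne j$. The string $y_{p''}$ is independent of column $j$. So before and after the change, the expectation has absolute value at most
$$\E|B_pB_{p'}|\cdot\E|B_{p''}|\le W_j(c)\sqrt{W_{j'}(c)}.$$
\end{itemize}
By the Cauchy--Schwarz inequality, the total change over all blocks is at most
$$2^{L+1}\sum_{j\ne j'}\Big(\Lambda\sum_cW_j(c)W_{j'}(c)\Big)^{1/2}.$$

Now average over step 1. For each $v$ choose a distribution $\nu_v\ge w_v/\Lambda$ on $\Sigma$, and label $v$ by a sample from it. Label each left vertex by choosing a random edge at it, taking a fresh sample from $\nu_v$ at the other end, and applying the map of the edge. For $j\ne j'$, this labeling satisfies an expected fraction at least $\Lambda^{-2}\,\E\sum_cW_j(c)W_{j'}(c)$ of the edges. That quantity is therefore at most $\delta$.

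Summing over all arrays of colors, the average distance is at most
$$M^L\big(2La(1-\rho)+2^{L+1}L\Lambda^{3/2}\sqrt\delta\big).$$
Choose $\rho$ close to $1$, and then $\delta$ small.
\end{proof}

The next three lemmas remove the dependence on the field. We say that a family of subsets of $\Omega$ has \emph{height at most $n$} if it is closed under pairwise intersection and every chain of distinct nonempty members contains at most $n$ sets. Such a family may be very large. Still, if all its members are small, they all stay small under a typical restriction.

\begin{lemma}\label{lem:light}
For all $n\ge0$ and $\alpha,\theta\in(0,1)$ there is $\tau=\tau(n,\alpha,\theta)>0$ with the following property. If $\mathcal U$ has height at most $n$ and $\mu(U)\le\tau$ for all $U\in\mathcal U$, then an $\alpha$-restriction $\omega$ satisfies
$$\Pr\{\mu_\omega(U)\ge\theta\text{ for some }U\in\mathcal U\}\le\theta.$$
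\end{lemma}
\begin{proof}
We use induction on $n$; the case $n=0$ is trivial. Obtain $\omega'$ from $\omega$ by filling each star, independently with probability $1/2$, with a uniform value. Then $\omega'$ is an $(\alpha/2)$-restriction. One coordinate of $(\omega,\omega')$ is supported on the pairs $(*,*)$, $(*,g)$ and $(g,g)$, so \eqref{equ:ag} applies.

The nonmaximal members of $\mathcal U$ form a family $\mathcal U'$ of height at most $n-1$. It contains the intersection of any two distinct maximal members. Let $\kappa=\theta^2/16$, and call a restriction \emph{good} if it gives measure less than $\kappa$ to every member of $\mathcal U'$. For small $\tau$, induction shows that each of $\omega,\omega'$ is good with probability at least $1-\kappa$.

At a good restriction, at most $4/\theta$ maximal members have measure at least $\theta/2$. Otherwise $t=\lceil4/\theta\rceil$ of them would have a union of measure at least $t\theta/2-t^2\kappa/2>1$.

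For maximal $U$, let $A_U$ be the event that $\omega$ is good and $\mu_\omega(U)\ge\theta/2$. Define $B_U$ in the same way for $\omega'$. Both $\sum_U\Pr(A_U)$ and $\sum_U\Pr(B_U)$ are at most $4/\theta$, and Markov's inequality gives $\Pr(B_U)\le2\tau/\theta$. By \eqref{equ:ag} and Cauchy--Schwarz,
$$\sum_U\Pr(A_U\cap B_U)\le\frac4\theta\Big(\frac{2\tau}\theta\Big)^\gamma.$$

If some member has $\mu_\omega(U)\ge\theta$, then a maximal member $U$ does. Since $\E[\mu_{\omega'}(U)\mid\omega]=\mu_\omega(U)$, we then have $\mu_{\omega'}(U)\ge\theta/2$ with conditional probability at least $\theta/2$. So the probability in the lemma is at most
$$\frac2\theta\Big(2\kappa+\frac4\theta\Big(\frac{2\tau}\theta\Big)^\gamma\Big),$$
which is at most $\theta$ for small $\tau$.
\end{proof}

We now cut $\Omega$ into boundedly many classes, so that a random point of a class behaves generically even after a restriction. The iteration is the one used for strong regularity lemmas \cite{AFKS00}. A maximum over an empty set is taken to be $0$.

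\begin{lemma}\label{lem:part}
For all $n$ and $\alpha,\theta\in(0,1)$ there is $M$ with the following property. If $\mathcal C$ has height at most $n$ and contains $\Omega$, then there is a partition $\Omega=P_0\cup\dots\cup P_M$, with empty classes allowed, such that an $\alpha$-restriction $\omega$ satisfies
$$\E\Big[\mu_\omega(P_0)+\sum_{q=1}^M\ \max_{U\in\mathcal C,\ P_q\not\subseteq U}\mu_\omega(U\cap P_q)\Big]\le\theta.$$
\end{lemma}
\begin{proof}
Let $\mathcal V\subseteq\mathcal C$ contain $\Omega$ and be closed under intersection. Write $\mathcal V(y)$ for its smallest member containing $y$. Let $\Phi(\mathcal V)\in[1,n]$ be the average, over $y$, of the largest size of a chain of nonempty members of $\mathcal C$ inside $\mathcal V(y)$.

Call $\mathcal V$ \emph{$\tau$-fine} if
$$\mu\{y\in U:\mathcal V(y)=V\}\le\tau\quad\text{whenever } V\in\mathcal V,\ U\in\mathcal C,\ V\not\subseteq U.$$
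If this fails for some $U$, add all intersections of $U$ with members of $\mathcal V$. This at most doubles $|\mathcal V|$ and lowers $\Phi$ by more than $\tau$. So $\mathcal V$ extends to a $\tau$-fine family of size at most $2^{n/\tau}|\mathcal V|$.

Start with $\mathcal V_0=\{\Omega\}$ and $M_0=1$. Using Lemma \ref{lem:light}, put
$$\tau_t=\tau\big(n,\alpha,\theta/(4M_t)\big),\qquad M_{t+1}=2^{\lceil n/\tau_t\rceil}M_t.$$
Extend $\mathcal V_t$ to a $\tau_t$-fine family $\mathcal V_{t+1}$ of size at most $M_{t+1}$. For some $t\le2n/\theta$ we have $\Phi(\mathcal V_t)-\Phi(\mathcal V_{t+1})\le\theta/2$. Let $P_0=\{y:\mathcal V_t(y)\ne\mathcal V_{t+1}(y)\}$, so that $\E\,\mu_\omega(P_0)=\mu(P_0)\le\theta/2$. Partition the other points according to $\mathcal V_t(y)$. This gives at most $M_t$ classes.

Suppose $P_q$ is the class of $V$ and $P_q\not\subseteq U$. Then $V\not\subseteq U$, so $\mu(U\cap P_q)\le\tau_t$ by fineness of $\mathcal V_{t+1}$. For fixed $q$, these sets $U\cap P_q$ form a family of height at most $n$, since a chain of them lifts to a chain in $\mathcal C$ by taking intersections. By Lemma \ref{lem:light}, the $q$th maximum has expectation at most $\theta/(2M_t)$. Sum over $q$, and take $M=M_{\lceil2n/\theta\rceil}$.
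\end{proof}

\begin{lemma}\label{lem:rank}
For all $N$ and $\eta>0$ there is $M$ with the following property. Assign to each middle edge a $d\times m$ matrix over an arbitrary field, where $d,m\le N$. Then there is a coloring of the middle edges with $M$ colors, and a function $R$ of $v_1,\dots,v_a$ and the selected colors with values in $[0,dL]$, such that in every test the stack of the $L$ selected matrices has rank $R$ with probability at least $1-\eta$.
\end{lemma}
\begin{proof}
Fix $p$ and $v$. Let $\phi(y)$ list all square minors of the matrix on $e(p,v,y)$, including the empty minor $1$. This vector has at most $4^N$ entries. The preimages of linear subspaces under $\phi$ form a family $\mathcal C_{p,v}$ of height at most $4^N+1$.

If we stack a fixed matrix with the matrix on $e(p,v,y)$, every minor of the stack is a linear function of $\phi(y)$, by Laplace expansion. Hence the set of $y$ for which the stack has rank below a given number belongs to $\mathcal C_{p,v}$.

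Apply Lemma \ref{lem:part} to each $\mathcal C_{p,v}$ with $\alpha=1/a$ and $\theta=\eta/L$, and color the edges by their classes. Number the cells $1,\dots,L$. Let $R_p$ be the largest rank that can be obtained by keeping $y_1,\dots,y_p$ and moving each later string within its class. Then $R=R_0$ depends only on the vertices and the colors, and $R_L$ is the actual rank.

To compare $R_{p-1}$ and $R_p$, condition on everything except the filling of the stars of $\omega_p$. For each nonempty class $P_q$ with $q\ge1$, fix strings $y'_p,\dots,y'_L$ that attain $R_{p-1}$ in the case $y_p\in P_q$. Let $U_q$ be the set of strings that give a smaller rank when substituted for $y'_p$. It belongs to the family defined above, and $y'_p\in P_q\setminus U_q$.

If $y_p\in P_q\setminus U_q$, then $R_p=R_{p-1}$. So the conditional probability that $R_p\ne R_{p-1}$ is at most
$$\mu_{\omega_p}(P_0)+\sum_q\mu_{\omega_p}(U_q\cap P_q).$$
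By Lemma \ref{lem:part} this has expectation at most $\eta/L$. A union bound over the cells finishes the proof.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Fix integers $k\ge2$, $a\ge7$ and $D\ge1$, and let $L=a^2$. Consider $k$-source networks in which every sink has $L$ incoming edges and demands one source, and in which random linear network coding achieves exactly the integer rates with $r_1+\dots+r_k\le L$. For such networks it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[\rm (Yes)] A scalar linear code over $\mathbb F_{2^L}$ achieves $(L-3a,\dots,L-3a)$.
\item[\rm (No)] Every $D$-bounded code has $r_1+\dots+r_k\le L$.
\end{itemize}
Consequently, for all fixed $k\ge2$, $D\ge1$ and $c<k$, it is NP-hard to approximate the best sum rate of $D$-bounded codes in $k$-source networks within a factor $c$.
\end{theorem}
\begin{proof}
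We use the network $\mathcal N$. The maximum flow from $\{s_h^*:h\in I\}$ to any sink is $\min(L,\sum_{h\in I}r_h)$. So \eqref{equ:li} reads
$$\min\Big(L,\sum_{h\ne i}r_h\Big)+r_i=\min\Big(L,\sum_hr_h\Big)\quad\text{for all } i.$$
This holds exactly when $\sum_hr_h\le L$. If the label cover instance has value $1$, Lemma \ref{lem:yes} gives (Yes).

Suppose the value is at most $\delta$, to be chosen below, and take a $D$-bounded code. Each $m_i$ is at most $dL$, by the cut at a sink. Let $Y$ be the tuple of symbols on the selected edges. Using logarithms to base $|\mathcal A|$, put
$$H_h=H(Y\mid X_1,\dots,X_h)\in[0,dL],\qquad 0\le h\le k.$$
These numbers depend on the selection, and we write $\E_i$ for their average under test $i$. A sink of test $i$ recovers $X_i$ from $Y$, so
\begin{equation}\label{equ:dec}
m_i=\E_i[H_{i-1}-H_i].
\end{equation}

Let $\eta=1/(7kDL)$. We claim that, for $\delta$ small in terms of $k,a,D$ only,
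\begin{equation}\label{equ:same}
|\E_iH_h-\E_1H_h|\le3\eta DL\quad\text{for all } i,h.
\end{equation}
If $|\mathcal A|\le D$, color each middle edge by the function of the messages that it carries. The number of colors is bounded in terms of $k,a,D$, and the selected colors determine $H_h$. So Lemma \ref{lem:color} gives the claim.

If the code is linear, assign to each middle edge its global coding matrix, with the columns of $X_1,\dots,X_h$ set to zero. Then $H_h$ is the rank of the selected stack. Apply Lemma \ref{lem:rank} with $N=kDL$. Replacing $H_h$ by $R$ changes each of the two averages by at most $\eta DL$. By Lemma \ref{lem:color}, the two averages of $R$ differ by at most $\eta DL$. The number of colors does not depend on the field, so neither does $\delta$. This proves the claim.

By \eqref{equ:dec} and \eqref{equ:same},
$$\sum_im_i\le\sum_i\E_1[H_{i-1}-H_i]+6k\eta DL<dL+1.$$
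The left side is an integer, so $\sum_ir_i\le L$. This is (No).

Finally, the ratio of the sum rates in the two cases is at least $k(1-3/a)$, which exceeds $c$ for large $a$.
\end{proof}

The same gap holds for the largest rate common to all sources, which is at least $L-3a$ in one case and at most $L/k$ in the other. The proof of (No) allows a middle edge to depend on all the messages, so it also applies when one node holds all $k$ of them.

\section{Unbounded block length}

Let $C(\mathcal N)$ be the \emph{sum capacity} of a network $\mathcal N$. This is the supremum of the sum rates achievable by arbitrary codes with error probability tending to $0$ as the block length grows. We show that any approximation of $C$ that improves on random coding would solve a much more general problem. The statement is in the spirit of the gap amplification of \cite{BGS17} for undirected networks, but the construction is different.

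An \emph{index coding} problem is a loopless digraph $\Gamma$ on $[m]$. Receiver $j$ wants message $j$, knows the messages of its out-neighbors $\Gamma(j)$, and hears a common broadcast. The \emph{broadcast rate} $\beta(\Gamma)\in[1,m]$ is the infimum of the ratio of broadcast length to message length. It is the same for zero and for vanishing error \cite{LE11}, and it is multiplicative under the lexicographic product of digraphs \cite{AK20}. Whether $\beta(\Gamma)$ is below a given integer is undecidable \cite[Theorem 9]{Che26}, although this alone does not rule out approximating it.

Write $\TC(x_1,\dots,x_m)=\sum_jH(x_j)-H(x_1,\dots,x_m)$ for the total correlation. It does not increase if we drop variables, group them, or apply a function to each of them.

\begin{lemma}\label{lem:index}
There is a probability vector $\lambda$ on $[m]$ such that, for all finite random variables $x=(x_1,\dots,x_m)$ and every function $B$ of $x$,
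$$\sum_j\lambda_j\,I(x_j;B,x_{\Gamma(j)})\le\frac{H(B)+\TC(x)}{\beta(\Gamma)}.$$
\end{lemma}
\begin{proof}
The rate vectors achievable with a unit broadcast form a convex, downward closed set, with $(1,\dots,1)/\beta$ on its boundary. A supporting hyperplane gives $\lambda$ with $\sum_j\lambda_jR_j\le1/\beta$ on this set. So it suffices to achieve the rates $I(x_j;B,x_{\Gamma(j)})$, in the limit, with a broadcast of rate $H(B)+\TC(x)$.

We use the usual covering and packing arguments \cite{EK11}, with words of length $\ell\to\infty$. For each $j$, each value of message $j$, and each index $s\le2^{\ell(\TC(x)+\varepsilon)}$, draw an independent word with i.i.d.\ entries distributed as $x_j$. For given messages, with high probability some $s$ makes their $m$ words jointly typical. Broadcast the first such $s$ and the resulting typical word of values of $B$.

Receiver $j$ now knows the words for $B$ and $x_{\Gamma(j)}$. The words for wrong values of message $j$ are independent of these and of $s$. So joint typicality decoding succeeds at every rate below $I(x_j;B,x_{\Gamma(j)})$. Let $\varepsilon\to0$.
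\end{proof}

\begin{lemma}\label{lem:amp}
For every $k\ge2$ and $\varepsilon\in(0,1)$ there is $K$ with the following property. From $\Gamma$ and an integer $b\ge1$, one can compute a $k$-source network $\mathcal N'$ and an integer $n\ge1$ such that
\begin{itemize}
\item if $\beta(\Gamma)<b$, then $C(\mathcal N')\ge(1-\varepsilon)kn$;
\item if $\beta(\Gamma)\ge Kb$, then $C(\mathcal N')\le(1+\varepsilon)n$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $L=\lceil1/\varepsilon\rceil$ and $n=JL$. The integers $J$ and $N$ are chosen at the end. We name edges by their contents. A node \emph{reads} an edge if it has an incoming edge from the head of that edge.

Source $h$ has $N$ outgoing edges $z_{h,1},\dots,z_{h,N}$, called \emph{pieces}. For each $h$ and $\tau\in[N]^m$, install a copy of the index coding problem on the pieces $z_{h,\tau_1},\dots,z_{h,\tau_m}$. That is, one node reads these pieces and sends $B_{h,\tau}$ on $b$ parallel edges. For each $j$, another node reads $B_{h,\tau}$ and the pieces in positions $\Gamma(j)$, and sends one edge $O_{h,\tau,j}$.

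For each $j$ and $\tau^1,\dots,\tau^k$, a node reads $O_{1,\tau^1,j},\dots,O_{k,\tau^k,j}$ and sends one \emph{middle edge}. We say that this edge has \emph{role} $j$ and \emph{$h$-label} $\tau^h_j$. A \emph{row of type $i$} is a list of $L$ middle edges with a common role, and with a common $h$-label for each $h\ne i$. For every list of $J$ rows of type $i$ whose $n$ $i$-labels are distinct, add a sink that reads these edges and demands $X_i$.

Suppose $\beta(\Gamma)<b$. For arbitrarily large $d$, an index code on $d$-bit messages gives $O_{h,\tau,j}=z_{h,\tau_j}$. Let each middle edge carry the sum of its inputs in $\mathbb F_{2^d}$. By subtracting the first edge of each row from the others, a sink for $X_i$ obtains $J(L-1)$ differences of pieces of $X_i$. These differences are formally independent, because the labels are distinct. Let the pieces be linear forms in $J(L-1)$ message symbols. The determinant at each sink is a nonzero polynomial in their coefficients, so for large $d$ all these determinants can be made nonzero. Every source then has rate $J(L-1)\ge(1-\varepsilon)n$.

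Now suppose $\beta(\Gamma)\ge Kb$. Fix a code, and scale entropy so that one edge has capacity $1$. Draw a random row of type $i$ as follows. Its role $j$ has the distribution $\lambda$ of Lemma \ref{lem:index}. All entries of all its tuples are independent and uniform in $[N]$, except that for each $h\ne i$ a single draw supplies the common $h$-label. There are at most $q=kmL$ draws.

We first make the drawn pieces nearly independent, by the conditioning argument of \cite{RT12}. Write $z_p=(z_{1,p},\dots,z_{k,p})$. Let $P=(z_{p_1},\dots,z_{p_t})$, where $t$ is uniform in $\{0,\dots,T-1\}$ and the indices are independent and uniform. Let $W$ be any function of the messages, chosen independently of the row and of $t,p_1,\dots,p_t$. Entropies are taken for fixed choices, and $\E$ averages over the choices.

The numbers $h_t=\E H(z_p\mid W,z_{p_1},\dots,z_{p_t})$, for a fresh uniform $p$, are nonincreasing and lie in $[0,k]$. Let $\Delta$ be the total correlation of the drawn pieces, conditioned on $(W,P)$. The chain rule gives
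$$\E\Delta\le\frac1T\sum_{t<T}q\,(h_t-h_{t+q})\le\frac{kq^2}{T}=:\eta.$$
We will choose $T$ so that $\eta\le1$.

In this paragraph all information quantities are conditioned on $(W,P)$. Let the row be $e_1,\dots,e_L$. Let $O^1,\dots,O^k$ be the inputs of $e_l$, and let $z^1,\dots,z^k$ be the pieces named by its labels. The labels are the only draws that $e_l$ can share with the other edges. Hence
$$I(e_l;e_1,\dots,e_{l-1})\le I(O^1,\dots,O^k;z^1,\dots,z^k)+\Delta\le\sum_hI(O^h;z^h)+2\Delta.$$
Each tuple of $e_l$ is uniform and independent of the role. Applying Lemma \ref{lem:index} for each value of $(W,P)$ gives $\E I(O^h;z^h)\le(b+\eta)/\beta\le2/K$. With $\kappa=2k/K+2\eta$, we obtain
$$L\,\E H(e_1)-L\kappa\le\E H(e_1,\dots,e_L)\le L\,\E H(e_1).$$
A single edge has the same distribution in rows of every type. So changing the type changes the expected entropy of the row by at most $L\kappa$.

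Let $Y$ consist of $J$ independent random rows of type $i$, put $H_h=H(Y\mid X_1,\dots,X_h)$, and write $\E_i$ for the average. Change the type of one row at a time, taking $W$ to consist of $X_1,\dots,X_h$ and the other rows. Conditioning on $P$ lowers any entropy by an amount between $0$ and $kT$. Therefore
$$|\E_iH_h-\E_1H_h|\le n\kappa+kT.$$

With probability at least $1-n^2/N$ the rows belong to a sink, and then Fano's inequality gives $H_{i-1}-H_i\ge r_i-o(1)$. In every case this difference is nonnegative. Summing over $i$ as in Theorem \ref{thm:main}, we get
$$(1-n^2/N)\,C(\mathcal N')\le n+2k(n\kappa+kT).$$
Choose $K\ge32k^2/\varepsilon$, and $T$ with $\eta\le\varepsilon/(32k)$, so that $2k\kappa\le\varepsilon/4$. Then choose $J$ with $2k^2T\le\varepsilon n/4$. Finally choose $N$ with $(1+\varepsilon/2)/(1-n^2/N)\le1+\varepsilon$ and $N>n^2$.
\end{proof}

\begin{theorem}\label{thm:cap}
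Suppose that, for some $k\ge2$ and $c<k$, an algorithm approximates the sum capacity of every $k$-source network within a factor $c$, with no limit on its running time. Then there is an algorithm that, given any digraph $\Gamma$, computes $\beta(\Gamma)$ to any prescribed precision.
\end{theorem}
\begin{proof}
Choose a rational $\varepsilon>0$ with $(1-\varepsilon)k>c(1+\varepsilon)$. Accept a pair $(\Gamma,b)$ if the estimate for the network of Lemma \ref{lem:amp} exceeds $(1+\varepsilon)n$. The pair is accepted when $\beta<b$ and rejected when $\beta\ge Kb$. So the least accepted $b$ satisfies $\beta/K<b\le2\beta$.

Apply this to the $t$th lexicographic power of $\Gamma$, whose broadcast rate is $\beta(\Gamma)^t$. This determines $\beta(\Gamma)$ within a factor $(2K)^{1/t}$, which tends to $1$.
\end{proof}

Theorem \ref{thm:cap} is only a reduction, and the networks it uses have exponential size. In Theorem \ref{thm:main}, the hard networks depend on $D$. We leave the following question.

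\vspace{0.2cm}\textbf{Open Question.} Does Theorem \ref{thm:main} remain true if (No) is replaced by $C(\mathcal N)\le(1+\varepsilon)L$, for every fixed $\varepsilon>0$?

\end{document}
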